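\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Ut}{\widetilde{\mathbf U}}
\newcommand{\Uh}{\widehat{\mathbf U}}
\newcommand{\hth}{\widehat{\bm\theta}}
\newcommand{\x}{\bm x}
\newcommand{\cH}{\mathcal H}
\newcommand{\cD}{\mathcal D}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\ave}{ave}
\DeclareMathOperator{\diag}{diag}

\title{Rank Loss Can Amplify Measurement Error\\ in Principal Components Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the cost of predictor contamination for Wilcoxon rank regression on empirical principal components with bounded coherence. \citet{FWZ} state that the rank lasso with penalty $\lambda_0$ pays the same contamination term $\Delta^2$ as least squares. We show that this is false. With one active component and independent Gaussian measurement errors of unequal variances, their first-stage bound can tend to zero while the prediction error tends to infinity. For a fixed response-error law, a penalty above the usual noise threshold, and at most $c/\lambda_0$ active components, we bound the contamination term by a multiple of $\Delta^2+\Delta^4/\lambda_0$. For $\lambda_0\asymp\sqrt{\log n/n}$, explicit Gaussian examples attain this order whenever $\lambda_0\log^2n\ll\Delta^2\ll\log^{-2}n$. The second-stage bound of the same paper survives for such pilot penalties. We prove it under a weaker tuning condition, whose contamination part is necessary in the worst case up to a factor $\log^2n$. Finally, adding a data-driven amount of noise to the responses restores the least-squares rate, under the same coherence and sparsity conditions and with no moment or signal-strength condition.
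\end{abstract}

\noindent\textbf{Keywords:} principal components regression; measurement error; rank lasso; lower bound; misspecification.

\section{Introduction}

Replacing squared loss by a loss of linear growth is a standard way to protect sparse regression against heavy tails. In a correctly specified model the protection is nearly free. Penalized quantile regression attains lasso-type rates without moments \citep{BC}, and so does the Wilcoxon rank lasso of \citet{Wang}, whose penalty does not depend on the noise level. In fixed dimension, the efficiency of Wilcoxon methods relative to least squares is at least $0.864$ \citep{HL}.

A separate literature concerns prediction from noisy covariates. \citet{SZ} considered a signal that is sparse in the principal components of an unobserved design. They showed that $\ell_1$-penalized least squares on the empirical components pays an additive term $\Delta^2$, which can decrease as the number $p$ of predictors grows. \citet{DPR} obtained minimax rates for a random design with isotropic measurement error under source conditions. Neither work treats robust losses.

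\citet{FWZ}, henceforth FWZ, joined the two subjects. They fit a rank lasso on the empirical components and then reweight the penalty once. Their Theorems 3.1 and 3.3 state that both stages keep the term $\Delta^2$. This is a claim about misspecification, because contamination moves part of the signal out of the active empirical components. Least squares is stable under such a perturbation because it is nonexpansive in the response. The rank lasso has no such guarantee.

In this paper we determine how large the instability can be. For bases of bounded coherence and a sufficiently sparse signal, the first stage pays at most a multiple of $\Delta^2+\Delta^4/\lambda_0$. We construct Gaussian examples that attain this order for $\lambda_0\log^2n\ll\Delta^2\ll\log^{-2}n$. They satisfy the assumptions of FWZ and so disprove their Theorem 3.1. When the response noise is as small as the contamination, the amplification factor reaches $\sqrt{n/\log n}$. The lower bound holds for every weighted $\ell_1$ penalty with weights below a given level, so it also limits the tuning of the second stage. It concerns these estimators and is not a minimax bound. Indeed, we show that the extra term disappears when a suitable amount of noise is added to the responses.

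Several ingredients are classical. The sensitivity of rank and $L_1$ fits to leverage points is well known \citep{RL}, although here every leverage is at most a constant times the average. Our design contains a Walsh version of the Dirac comb of \citet{DS}. The loss of curvature along spiky directions is what the restricted nonlinear impact coefficient of \citet{BC} controls, and the failure of $\ell_2$ instance optimality in compressed sensing \citep{CDD} is a related effect. The upper bounds use the contraction and convexity argument of \citet{vdG}. Adding noise is a randomized form of convolution smoothing \citep{FGH}. We choose its size by the method of \citet{Lepski}, as \citet{SZF} do for the Huber parameter. To our knowledge, the amplification of random measurement error and its rate are new.

Section~\ref{sec:method} defines the estimators and Section~\ref{sec:theory} states the results. Section~\ref{sec:example} gives the construction and three special cases. Section~\ref{sec:disc} discusses what remains open. All proofs are in the appendix.

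\section{Methodology}\label{sec:method}

\subsection{The model}

Let $\mathbf X\in\R^{n\times p}$ be a fixed centered design with left singular vectors $\mathbf U$. We observe
\[
\mathbf Z=\mathbf X+\mathbf W,\qquad \bm y=\bm y^*+\bm\varepsilon,\qquad \bm y^*=\sqrt n\,\mathbf U\bm\theta^*.
\]
Let $\Uh\in\R^{n\times m}$ hold the left singular vectors of the column-centered $\mathbf Z$, in decreasing order of singular value, and put $\Ut=\sqrt n\,\Uh$, with rows $\widetilde{\bm u}_i^\top$. In both bases we keep only components with nonzero singular value. FWZ require $\mathbf 1^\top\Uh=\bm 0$, which is why we center.

The prediction error of $\bm\theta\in\R^m$ is
\[
\Err(\bm\theta)=n^{-1}\norm{\Ut\bm\theta-\bm y^*}_2^2 .
\]
For a nonempty active set $A$, define $\bar{\bm\theta}_A=\Ut_A^\top\bm y^*/n$, $\bar{\bm\theta}_{A^c}=\bm 0$, and
\[
b^2=\Err(\bar{\bm\theta}).
\]
Thus $b$ measures the part of the signal missed by the active empirical components.

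\subsection{The two rank-based stages}

Write $a_{ij}=a_i-a_j$ for any indexed family of scalars or row vectors, and write $\ave$ for the average over the $n(n-1)$ ordered pairs $i\ne j$. Both stages minimize
\begin{equation}\label{eq:obj}
\ave\,\lvert y_{ij}-\widetilde{\bm u}_{ij}^\top\bm\theta\rvert+\sum_{k=1}^m w_k|\theta_k| .
\end{equation}
The pilot $\hth^{(0)}$ uses $w_k=\lambda_0$. The second stage $\hth^{(1)}$ uses $w_k=p_\lambda'(|\widehat\theta^{(0)}_k|)$, where, for constants $a_1,a_2>0$,
\begin{equation}\label{eq:pen}
0\le p'_\lambda\le\lambda,\qquad p'_\lambda(t)\ge a_1\lambda\ \text{ for }t\le\lambda/2,\qquad p'_\lambda(t)=0\ \text{ for }t>a_2\lambda .
\end{equation}
SCAD and MCP satisfy \eqref{eq:pen}. All results below hold for every choice of minimizer.

\subsection{A jittered pilot}

Draw $\bm g\sim N(\bm 0,\mathbf I_n)$ independently of the data. Let $\hth_\tau$ be the pilot computed from $\bm y+\tau\bm g$, with the same $\lambda_0$. Let $\mathcal T$ be the set of integer powers of two in $[1/n,n]$, and define
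\[
\widehat\tau=\min\Big\{\tau\in\mathcal T:\ \norm{\hth_\tau-\hth_{\tau'}}_2\le\tau'\sqrt{\lambda_0}\ \text{ for all }\tau'\in\mathcal T\text{ with }\tau'\ge\tau\Big\}.
\]
Computing $\hth_{\widehat\tau}$ takes $O(\log n)$ linear programs. It requires no knowledge of $A$, $b$ or the noise scale.

\section{Theory}\label{sec:theory}

\subsection{Assumptions}

\begin{assumption}[Coherence]\label{ass:U}
$\max_{i,k}|\widetilde U_{ik}|\le C_U$.
\end{assumption}

\begin{assumption}[Response errors]\label{ass:e}
$\varepsilon_i=\sigma\xi_i$, where $\sigma>0$ and the $\xi_i$ are i.i.d.\ from a fixed law and independent of $\mathbf W$. The difference $\xi_1-\xi_2$ has a bounded density that is bounded away from zero near the origin.
\end{assumption}

Our upper bounds are conditional on $\mathbf W$ and use no other property of the design. Constants may depend on $C_U$, the law of $\xi_1$, and $a_1,a_2$.

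For comparison, we recall the \emph{FWZ conditions}, that is, their Assumptions 3.1--3.4. Both $\mathbf U$ and $\Uh$ have bounded coherence with probability tending to one. The response errors obey a smoothness condition that holds for Gaussian and Cauchy laws and implies Assumption~\ref{ass:e} with $\sigma=1$. The rows of $\mathbf W$ are i.i.d., centered and sub-Gaussian with sub-exponential squared norms, as are centered Gaussian rows with bounded covariance. Further, $\sum_k|\theta_k^*|^q\le R_q$ for some $q\in[0,1]$, $\norm{\bm\theta^*}_2\asymp1$, and $A=\{k:|\theta^*_k|\ge\tau_\star\}$ with $\tau_\star=\sqrt{\log n/n}$. Let $\kappa$ be the smallest distance from an active eigenvalue of $\mathbf X\mathbf X^\top/p$ to any other eigenvalue. With $\lambda_0\asymp\sqrt{\log m/n}$, put
\[
\Delta^2=\frac{np+n^2+n\norm{\mathbf X}_2^2}{p^2\kappa^2},\qquad
\eta_n^2=|A|\lambda_0^2+R_q\tau_\star^{2-q}+\Delta^2 .
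\]
These agree with the quantities in FWZ up to constants. The remaining conditions are $\Delta\to0$, $\log n/(\kappa^2p)\to0$, and, for large constants $C_\beta$ and $C_\lambda$,
\begin{equation}\label{eq:fwz}
\min_{j\in A}|\theta_j^*|\ge a_2\lambda+C_\beta\eta_n,\qquad\lambda\ge C_\lambda\eta_n .
\end{equation}

Since $|A|\tau_\star^2\le R_q\tau_\star^{2-q}$, the bounds stated in Theorems 3.1 and 3.3 of FWZ are both of order $\eta_n^2$. Their Lemma A.8, a perturbation bound that does not involve the estimators, gives
\begin{equation}\label{eq:pert}
b^2\le C(R_q\tau_\star^{2-q}+\Delta^2),\qquad\max_{j\in A}|\bar\theta_j-\theta_j^*|\le C\Delta
\end{equation}
with probability tending to one, after aligning signs. We use \eqref{eq:pert} only to translate our upper bounds into their notation.

\subsection{Main results}

\begin{theorem}[Lower bound]\label{thm:lower}
Let Assumption~\ref{ass:e} hold and let $n\to\infty$ along powers of two. Let $\sigma\le1$, $\delta$ and $\bar\lambda$ be positive sequences with
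\begin{equation}\label{eq:range}
\bar\lambda\gtrsim\sqrt{\frac{\log n}{n}},\qquad\delta\log n\to0,\qquad\frac{\sigma+\delta}{\delta}\sqrt{\bar\lambda}\,\log n\to0 .
\end{equation}
Let $K$ be the largest power of two not exceeding $1/\bar\lambda$, and let $K+1\le p\le n/\delta^2$. There are $\mathbf X$, $\bm\theta^*$ and a possibly singular $\bm\Sigma$ with $\norm{\bm\Sigma}_2\le3/2$ such that the following hold when $\mathbf W$ has i.i.d.\ $N(\bm 0,\bm\Sigma)$ rows.
\begin{enumerate}
\item[(a)] The vector $\bm\theta^*$ has one nonzero entry, equal to $1$. Also $\sqrt n|U_{ik}|=1$, $p\kappa\asymp n/\delta^2$, $\log n/(\kappa^2p)\to0$ and $\Delta\asymp\delta$. With probability tending to one, $m=K+1$, $b\le C\delta$, and Assumption~\ref{ass:U} holds with $C_U$ independent of $n$.
\item[(b)] With probability tending to one, for all weights $\bm w\in[0,\bar\lambda]^m$ simultaneously, every minimizer $\hth$ of \eqref{eq:obj} satisfies
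\[
\Err(\hth)\ge c\,\mathcal L,\qquad\text{where}\quad\mathcal L=\frac{\delta^4}{\bar\lambda(\sigma+\delta)^2}.
\]
\end{enumerate}
For $p=K+1$ there is also a model in which $\bm\Sigma$ is diagonal with entries in $\{1/2,1,3/2\}$. It satisfies (a) and (b), except that $\Delta^2\asymp\delta^2\max(1,\mathcal L)$.
\end{theorem}

Take $\sigma=1$ and Gaussian or Cauchy errors. Whenever $\Delta\to0$, part (a) gives all the FWZ conditions, with $q=0$, $R_0=1$ and $\lambda=C_\lambda\eta_n$. In the first model $\mathcal L/\eta_n^2\to\infty$, so part (b) contradicts their Theorem 3.1 for any $\lambda_0\le\bar\lambda$. The weights may depend on the data. In particular, the result covers the permutation calibration of $\lambda_0$ in FWZ, which is $O(\sqrt{\log m/n})$ by their Lemmas A.3 and A.4.

The next theorem gives the correct first-stage bound.

\begin{theorem}[First-stage upper bound]\label{thm:upper}
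Let Assumptions~\ref{ass:U} and~\ref{ass:e} hold. There are an absolute constant $C_0$ and constants $c_0,c,C>0$ with the following property. If $\lambda_0\ge C_0\sqrt{\log m/n}$ and $0<|A|\lambda_0\le c_0$, then, with probability at least $1-2e^{-cn\lambda_0^2}$,
\[
\Err(\hth^{(0)})\le C\Big\{\sigma^2|A|\lambda_0^2+b^2+\frac{b^4}{\lambda_0(\sigma+b)^2}\Big\}.
\]
\end{theorem}

The sparsity condition follows from \eqref{eq:fwz}, because
\begin{equation}\label{eq:sparse}
|A|^2\lambda_0^2\le|A|\eta_n^2\le\norm{\bm\theta^*}_2^2/C_\beta^2 .
\end{equation}
Under the FWZ conditions the bound is therefore at most $C(\eta_n^2+\eta_n^4/\lambda_0)$. In the models of Theorem~\ref{thm:lower} with $\bar\lambda=\lambda_0\ge C_0\sqrt{\log m/n}$, it is at most $C\mathcal L$. Hence the last term is sharp in $b$, $\sigma$ and $\lambda_0$ throughout the range \eqref{eq:range}.

FWZ derive their second-stage theorem from their first-stage theorem, so it needs a new proof.

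\begin{theorem}[Second stage]\label{thm:second}
Assume the conditions of Theorem~\ref{thm:upper} with $\sigma=1$, and \eqref{eq:pen}. There are $c_1,C_1>0$ such that, if $\eta^2\ge|A|\lambda_0^2+b^2$ and
\[
|A|\eta^2\le c_1,\qquad\min_{j\in A}|\bar\theta_j|>a_2\lambda+C_1\eta,\qquad\lambda\ge C_1(\lambda_0+\eta^2),
\]
then $\Err(\hth^{(1)})\le C\eta^2$ with probability at least $1-4e^{-cn\lambda_0^2}$.
\end{theorem}

Take $\eta=C\eta_n$ and use \eqref{eq:pert} and \eqref{eq:sparse}. This recovers Theorem 3.3 of FWZ when $m\to\infty$ and $\lambda_0\ge C_0\sqrt{\log m/n}$. It also weakens their condition $\lambda\gtrsim\eta_n$ to $\lambda\gtrsim\lambda_0+\eta_n^2$.

Little further weakening is possible. In Theorem~\ref{thm:lower} take $\sigma=1$ and $\bar\lambda=\lambda$, so that $\eta_n\asymp\delta$. If $\eta_n\log n\to0$ and
\[
\sqrt{\log n/n}\lesssim\lambda=o(\eta_n^2/\log^2n),
\]
then $\Err(\hth^{(1)})/\eta_n^2\to\infty$ in probability. The same holds when HBIC, or any other rule, selects the penalty from a grid bounded by such a $\lambda$.

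A safe second-stage penalty thus depends on the contamination level, which is usually unknown. The jittered pilot avoids this problem.

\begin{theorem}[Jittered pilot]\label{thm:jitter}
Let Assumptions~\ref{ass:U} and~\ref{ass:e} hold, and put $\eta^2=\sigma^2|A|\lambda_0^2+b^2$. Suppose that $\lambda_0\ge C_0\sqrt{\log n/n}$, that $|A|\lambda_0\le c_2$ for a sufficiently small constant $c_2$, and that $1/n\le\eta\le\sqrt n$. Then, with probability tending to one,
\[
\Err(\hth_{\widehat\tau})\le C\big(\sigma^2|A|\lambda_0^2+b^2\big).
\]
\end{theorem}

\section{Least Favorable Designs}\label{sec:example}

We now define the models of Theorem~\ref{thm:lower}. Write $n=2^L$ and $K=2^J$. By \eqref{eq:range}, $K\to\infty$ and $K\lesssim\sqrt{n/\log n}$, so $J\le L-2$ for large $n$. Index the rows by $z\in\{-1,1\}^L$. Let $\bm h_0$ be the function $z_L$, and let $\bm h_1,\dots,\bm h_K$ be the functions $z_{L-1}\prod_{j\in I}z_j$ for $I\subseteq\{1,\dots,J\}$. The matrix $\mathbf H=[\bm h_0,\dots,\bm h_K]$ is centered, has entries $\pm1$, and satisfies $\mathbf H^\top\mathbf H=n\mathbf I$. Moreover,
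\begin{equation}\label{eq:comb}
\sum_{k=1}^K\bm h_k=z_{L-1}\prod_{j\le J}(1+z_j)\quad\text{equals $\pm K$ on $n/K$ rows and $0$ elsewhere.}
\end{equation}

For a large constant $M$ and a number $\omega\in(0,1]$, put
\[
\gamma=\frac{M(\sigma+\delta)}{\delta\sqrt K},\qquad r=\frac\delta\gamma,\qquad\chi_k=\sqrt{1+\frac kK},\qquad\nu^2=\sum_{k=1}^K\chi_k^{-2}\in[K/2,K].
\]
Then $r^2\asymp\mathcal L$ and $\gamma\log n\to0$. In $\R^{K+1}$, let $\bm e_0=(1,0,\dots,0)^\top$ and $\bm f=\nu^{-1}(0,\chi_1^{-1},\dots,\chi_K^{-1})^\top$. Define
\begin{gather*}
\mathbf R=\mathbf I+\tfrac12(\bm e_0\bm f^\top+\bm f\bm e_0^\top),\qquad
\bm\Gamma=\diag(\delta,\gamma/\chi_1,\dots,\gamma/\chi_K),\\
\mathbf S=\diag(s_0,\dots,s_K)=\diag(1/\delta,\omega\chi_1/\gamma,\dots,\omega\chi_K/\gamma).
\end{gather*}
Let $\mathbf G$ have i.i.d.\ $N(\bm 0,\mathbf R)$ rows, and let $\mathbf V\in\R^{p\times(K+1)}$ have orthonormal columns. Set
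\[
\mathbf X=\mathbf H\mathbf S\mathbf V^\top,\qquad\mathbf W=\mathbf G\bm\Gamma\mathbf S\mathbf V^\top,\qquad\bm y^*=\bm h_0 .
\]
The eigenvalues of $\mathbf R$ are $3/2,1/2,1,\dots,1$, and $\bm\Gamma\mathbf S=\diag(1,\omega,\dots,\omega)$. Hence $\norm{\bm\Sigma}_2\le3/2$.

For the first model of the theorem, take $\omega=\min\{1,1/(3r)\}$. For the diagonal model, take $\omega=1$ and choose $\mathbf V$ so that $\mathbf V\mathbf R\mathbf V^\top$ is diagonal. In that model, replace $M$ by $6M$ for those $n$ with $1/3<r<2$. In both models $\omega r\notin(1/3,2)$, so
\begin{equation}\label{eq:sep}
\text{either }s_k\le s_0/2\text{ for all }k\ge1,\quad\text{or }s_k\ge2s_0\text{ for all }k\ge1 .
\end{equation}

The mechanism is as follows. The measurement error in the active column is correlated with the total error in the inactive columns. Subtracting a small multiple $a$ of each inactive column therefore cancels part of it, and reduces the residual variance on most rows. By \eqref{eq:comb}, this also creates errors of size $aK$ on a fraction $1/K$ of the rows. Squared loss charges $a^2K$ for those rows, but rank loss charges at most $2a$. The rank fit accepts the trade and treats those rows as outliers.

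In the following cases, $\bar\lambda=\lambda_0=C_0\sqrt{\log n/n}$ and the response errors are Gaussian. Penalized least squares is soft thresholding of $\Ut^\top\bm y/n$. At level $2\sigma\tau_\star$, the threshold exceeds all noise coordinates with probability tending to one, and the error is then at most $16\sigma^2\tau_\star^2+b^2=O(\delta^2)$. The orders stated for the pilot hold with probability tending to one, by Theorems~\ref{thm:lower} and~\ref{thm:upper}.

\paragraph{Model 1: independent measurement errors.}
Take the diagonal model with $\sigma=1$ and $\delta^2=n^{-1/5}$. Here $p=m\asymp\sqrt{n/\log n}$, so no component is discarded. The entries of $\mathbf W$ are independent, with unit variance in all but two columns. The first-stage bound of FWZ is of order $n^{-1/10}/\sqrt{\log n}$, whereas
\[
\Err(\hth^{(0)})\asymp n^{1/10}/\sqrt{\log n}.
\]

\paragraph{Model 2: many predictors.}
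Take $\sigma=1$, $p=\lfloor n^\alpha\rfloor$ with $1<\alpha<3/2$, and $\delta^2=n/p$. Then $\kappa\asymp1$ and $\Delta^2\asymp n/p$, and $\bm\Sigma$ is singular. Least squares is consistent for every such $\alpha$, but
\[
\Err(\hth^{(0)})\asymp n^{5/2-2\alpha}/\sqrt{\log n}.
\]
This diverges for $\alpha<5/4$. The blessing of dimensionality is thus delayed from $p\approx n$ to $p\approx n^{5/4}$.

\paragraph{Model 3: accurate responses.}
Take $\sigma=\delta=o(1/\log n)$. Least squares has error $O(\delta^2)$, while
\[
\Err(\hth^{(0)})\asymp\delta^2\sqrt{n/\log n}.
\]
No analogue of the Hodges--Lehmann efficiency bound can therefore hold uniformly over these contaminated designs.

\section{Discussion}\label{sec:disc}

Robustness to heavy-tailed responses does not imply robustness to contaminated predictors. For bases of bounded coherence, the rank lasso can multiply the approximation error $b^2$ by a factor of order $b^2/\{\lambda_0(\sigma+b)^2\}$. Theorem~\ref{thm:upper} shows that this is the worst case for sparse signals. The factor decreases with the response noise, which explains why jittering helps.

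Three questions remain. First, our examples have nonspherical measurement error, and those with $p>n$ have singular covariance, so they say nothing about isotropic contamination. Second, we have not determined the exact second-stage rate for $\lambda\ll\eta_n^2$, which may exceed our lower bound. Third, we have not analyzed HBIC on grids that reach above $\eta_n^2$.

\appendix

\section{Auxiliary lemmas}

For $s>0$ let $\rho_s(t)=\min(t^2/s,|t|)$. This function is nonincreasing in $s$, and $\rho_s(t+u)\le4\rho_s(t)+4\rho_s(u)$.

\begin{lemma}[Global curvature]\label{lem:curv}
Let Assumption~\ref{ass:e} hold and let $\zeta\sim N(0,2)$ be independent of the $\xi_i$. For $\tau\ge0$ put
\[
T_\tau=\sigma\xi_{12}+\tau\zeta,\qquad\phi_\tau(t)=\E(|T_\tau+t|-|T_\tau|),\qquad\Psi(\tau)=\E(|T_\tau|-|T_0|).
\]
Then $\phi_\tau$ is even and $\phi_\tau(t)\le|t|$. Moreover, with constants depending only on the law of $\xi_1$,
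\[
\phi_\tau(t)\asymp\rho_{\sigma+\tau}(t),\qquad\Psi'(\tau)\asymp\tau/(\sigma+\tau).
\]
\end{lemma}

\begin{proof}
The variable $T_\tau/(\sigma+\tau)$ is a convex combination of $\xi_{12}$ and $\zeta$. One coefficient is at least $1/2$, so its density is uniformly bounded. Choose $t_0,f_0>0$ so that both variables have density at least $f_0$ on $[-t_0,t_0]$. Restricting the variable with the smaller coefficient to $[-t_0/2,t_0/2]$ shows that the combination has density at least $f_0^2t_0$ on $[-t_0/4,t_0/4]$. Hence
\[
\Pbb(|T_\tau|\le u)\asymp\min\{1,u/(\sigma+\tau)\}.
\]
By symmetry, $\phi_\tau(t)=\int_0^{|t|}\Pbb(|T_\tau|\le u)\,du$, which gives the claims on $\phi_\tau$. Finally, $\Psi(\tau)=\E\phi_0(\tau\zeta)$, so
\[
\Psi'(\tau)\asymp\E\{|\zeta|\min(1,\tau|\zeta|/\sigma)\}\asymp\min(1,\tau/\sigma).\qedhere
\]
\end{proof}

\begin{lemma}[Splitting]\label{lem:split}
Let $\bm z_1,\dots,\bm z_n\in\R^m$ satisfy $\sum_i\bm z_i=\bm 0$, $\sum_i\bm z_i\bm z_i^\top=n\mathbf I$ and $\norm{\bm z_i}_\infty\le C_U$. For $\x\in\R^m$ put $\cH=\ave\rho_s(\bm z_{ij}^\top\x)$. Then $\x=\x'+\x''$, where
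\[
\norm{\x'}_2\le\sqrt{s\cH},\qquad\norm{\x''}_\infty\le C_U\cH .
\]
\end{lemma}

\begin{proof}
Put $t_{ij}=\bm z_{ij}^\top\x$. Expanding gives $\sum_{i\ne j}\bm z_{ij}\bm z_{ij}^\top=2n^2\mathbf I$, so $\x=(2n^2)^{-1}\sum_{i\ne j}\bm z_{ij}t_{ij}$. Let $\x'$ collect the terms with $|t_{ij}|\le s$, and let $\x''$ collect the rest. In the first group $t_{ij}^2=s\rho_s(t_{ij})$. For a unit vector $\bm u$, Cauchy--Schwarz therefore gives
\[
\bm u^\top\x'\le(2n^2)^{-1}(2n^2)^{1/2}(n^2s\cH)^{1/2}\le\sqrt{s\cH}.
\]
In the second group $|t_{ij}|=\rho_s(t_{ij})$, so $\norm{\x''}_\infty\le(2n^2)^{-1}\,2C_U\,n^2\cH$.
\end{proof}

\begin{lemma}[Uniform deviations]\label{lem:dev}
Let $(e_i,\bm z_i)\in\R\times\R^m$, $i\le n$, be independent. Put $\cD(\x)=\ave(|e_{ij}-\bm z_{ij}^\top\x|-|e_{ij}|)$.
\begin{enumerate}
\item[(i)] If $\E\norm{\bm z_i}_2^2\le2m$ for all $i$, then $\E\sup_{\norm{\x}_2\le r}|\cD(\x)-\E\cD(\x)|\le24r\sqrt{m/n}$.
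\item[(ii)] If the $\bm z_i$ are fixed and $\sum_i\bm z_i\bm z_i^\top=n\mathbf I$, then
\[
\Pbb\Big(\sup_{\norm{\x}_1\le r}|\cD(\x)-\E\cD(\x)|>ur\Big)\le2m\,e^{-nu^2/576}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $n'=\lfloor n/2\rfloor\ge n/3$. By Hoeffding's representation, $\cD$ is the average, over permutations $\pi$, of the means over the $n'$ disjoint pairs $(\pi(2l-1),\pi(2l))$. Put $\bm z^\pi_l=\bm z_{\pi(2l-1)}-\bm z_{\pi(2l)}$. For fixed $\pi$ the summands are independent. Each is a $1$-Lipschitz function of $\x^\top\bm z_l^\pi$ that vanishes at zero.

Let $\Phi$ be convex and increasing, and let the $\epsilon_l$ be independent random signs. Jensen's inequality, symmetrization and contraction \citep[Lemma 6.3 and Theorem 4.12]{LT} give
\[
\E\Phi\Big(\sup_{\x}|\cD-\E\cD|\Big)\le\max_\pi\E\Phi\Big(\frac4{n'}\sup_{\x}\Big|\sum_l\epsilon_l\x^\top\bm z^\pi_l\Big|\Big).
\]
For (i), take $\Phi(t)=t$ and use $\sum_l\E\norm{\bm z_l^\pi}_2^2\le4nm$. For (ii), take $\Phi(t)=e^{\vartheta t}$. Each coordinate of the $\bm z_l^\pi$ has sum of squares at most $2n$, so the right side is at most $2m\exp(144\vartheta^2r^2/n)$. Chernoff's bound finishes the proof.
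\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

We use the construction of Section~\ref{sec:example}. Let $\bar{\mathbf G}$ be the column-centered $\mathbf G$, and put $\mathbf Y=\mathbf H+\bar{\mathbf G}\bm\Gamma$. The centered observed design is $\mathbf Y\mathbf S\mathbf V^\top$. Put $\beta=\delta+\gamma$, so that $\beta\log n\to0$. Write $\mathbf Y^\top\mathbf Y/n=\mathbf I+\mathbf E$, where $\mathbf E=\bm\Gamma\mathbf R\bm\Gamma+\mathbf N$ and
\[
\mathbf N=(\mathbf H^\top\mathbf G\bm\Gamma+\bm\Gamma\mathbf G^\top\mathbf H)/n+\bm\Gamma(\bar{\mathbf G}^\top\bar{\mathbf G}/n-\mathbf R)\bm\Gamma .
\]

Standard Gaussian and Bernstein bounds give an event, of probability tending to one, on which the following hold. The entries of $\mathbf H^\top\mathbf G/n$ and $\bar{\mathbf G}^\top\bar{\mathbf G}/n-\mathbf R$ are $O(\sqrt{\log n/n})$, the entries of $\bar{\mathbf G}$ are $O(\sqrt{\log n})$, and $\norm{\bar{\mathbf G}}_2\le2\sqrt n$. We work on this event and take $n$ large. Since $\sqrt{\log n/n}\lesssim1/K$,
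\begin{equation}\label{eq:event}
\max_{k,l}|N_{kl}|\le C\beta/K,\qquad\norm{\mathbf E}_2\le C\beta\le1/2,\qquad\max_{i,k}|Y_{ik}|\le2 .
\end{equation}
In particular $m=K+1$, and $\Ut$ and $\mathbf Y$ have the same column space.

\paragraph{Step 1: the spectral quantities.}
The nonzero singular values of $\mathbf X$ are $\sqrt n\,s_k$, with left singular vectors $\bm h_k/\sqrt n$. By \eqref{eq:sep}, $p\kappa\asymp n/\delta^2$. Also $\norm{\mathbf X}_2^2\asymp(n/\delta^2)\max(1,\omega^2r^2)$. Since $p\le n/\delta^2$,
\[
\Delta^2\asymp\delta^2\max(1,\omega^2r^2),\qquad\frac{\log n}{\kappa^2p}\lesssim\frac{\delta^2\log n}{n}\to0 .
\]
This gives the stated order of $\Delta$ in both models.

The centered noise matrix has operator norm at most $2\sqrt n$. The active singular value is at distance at least $\sqrt n/(2\delta)$ from the others and from zero. The number $b$ is the sine of the angle between the active latent and empirical vectors, so the $\sin\Theta$ theorem of \citet{Wedin} gives $b\le C\delta$.

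\paragraph{Step 2: coherence.}
A column of $\Ut$ is an eigenvector of $\mathbf Y\mathbf S^2\mathbf Y^\top/n$ with some eigenvalue $\mu>0$. Write it as $\mathbf Y\x$. Then
\[
(\mathbf I+\mathbf E)\x=\mu\mathbf S^{-2}\x,\qquad\norm{\x}_2\le2 .
\]
By \eqref{eq:event}, it suffices to prove $\norm{\x}_1\le C$.

For $k\ge1$, row $k$ of $\bm\Gamma\mathbf R\bm\Gamma$ has two nonzero entries. The diagonal entry is $\gamma^2/\chi_k^2$. The entry in column $0$ is $\delta\gamma/(2\nu\chi_k^2)\le\delta\gamma/\sqrt K\le2M/K$. Therefore
\begin{equation}\label{eq:row}
|\alpha_kx_k|\le\frac CK\big(|x_0|+\beta\norm{\x}_1\big),\qquad
\alpha_k:=\frac\mu{s_k^2}-1-\frac{\gamma^2}{\chi_k^2}=\frac{k_0-k}{K\chi_k^2},
\end{equation}
where $k_0=K(\mu\gamma^2/\omega^2-1-\gamma^2)$ does not depend on $k$.

Suppose first that $|\mu/s_0^2-1|\ge1/2$. Row $0$ gives $|x_0|\le2\norm{\mathbf E\x}_2\le C\beta$. At most two indices satisfy $|k-k_0|<1$. For all other $k\ge1$, \eqref{eq:row} gives $|x_k|\le C\beta(1+\norm{\x}_1)/|k-k_0|$. Summing,
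\[
\norm{\x}_1\le6+C\beta(\log n)(1+\norm{\x}_1).
\]
Hence $\norm{\x}_1\le7$ for large $n$.

Suppose instead that $|\mu/s_0^2-1|<1/2$. By \eqref{eq:sep}, $\mu/s_k^2\ge2$ or $\mu/s_k^2\le3/8$, so $|\alpha_k|\ge1/2$ for all $k\ge1$. Summing \eqref{eq:row} gives $\norm{\x}_1\le C+C\beta\norm{\x}_1$, and again $\norm{\x}_1\le C$. This proves (a).

\paragraph{Step 3: the expected loss.}
Now parametrize the fitted vector as $\mathbf Y(\bm e_0+\x)$, and let $\cD(\x)$ be the rank loss at $\x$ minus the rank loss at $\bm 0$. Centering cancels in pairwise differences. Thus $\cD$ has the form of Lemma~\ref{lem:dev}, with $e_i=\varepsilon_i-\delta G_{i0}$ and with $\bm z_i^\top$ the $i$th row of $\mathbf H+\mathbf G\bm\Gamma$. Expectations below are unconditional, over both $\mathbf G$ and $\bm\varepsilon$. Put
\[
\tau(\x)=\norm{\mathbf R^{1/2}\bm\Gamma(\bm e_0+\x)}_2,\qquad\bm t=\mathbf H\x,\qquad\ell=\frac{\delta^2}{\sigma+\delta}.
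\]
Then $r=\ell\sqrt K/M$ and $\tau(\bm 0)=\delta$. The residual of the pair $(i,j)$ has the law of $T_{\tau(\x)}-t_{ij}$, so
\begin{equation}\label{eq:pop}
\E\cD(\x)=\ave\phi_{\tau(\x)}(t_{ij})+\Psi(\tau(\x))-\Psi(\delta).
\end{equation}
The constants in the rest of this step depend only on the law of $\xi_1$.

First we exhibit a point with small loss. Let $\x^\circ=-a(0,1,\dots,1)^\top$ with $a=\delta/(2\gamma\nu)$. Then $a\le\ell/M$ and $\norm{\x^\circ}_2\le r$. Also $\bm\Gamma(\bm e_0+\x^\circ)=\delta(\bm e_0-\bm f/2)$, so $\tau(\x^\circ)^2=3\delta^2/4$. By \eqref{eq:comb}, the first term of \eqref{eq:pop} is at most $2\norm{\mathbf H\x^\circ}_1/n=2a$. Lemma~\ref{lem:curv} gives a constant $c_*>0$ such that
\begin{equation}\label{eq:decoy}
\E\cD(\x^\circ)\le(2/M-3c_*)\,\ell .
\end{equation}

Next we show that, for every $\x$,
\begin{equation}\label{eq:near}
\E\cD(\x)\ge-C_*\ell\big(\norm{\x}_2/r+\delta^2\big).
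\end{equation}
If $\tau(\x)\ge\delta$, then \eqref{eq:pop} is nonnegative. Otherwise put $\cH=\ave\rho_{\sigma+\delta}(t_{ij})$. By Lemma~\ref{lem:curv}, the first term of \eqref{eq:pop} is at least $c\cH$, and $\Psi'\le C\delta/(\sigma+\delta)$ on $[0,\delta]$. Moreover,
\[
\delta-\tau(\x)\le\norm{\mathbf R^{1/2}\bm\Gamma\x}_2\le2(\delta|x_0|+\gamma\norm{\x}_2).
\]
Hence
\[
\E\cD(\x)\ge c\cH-C\ell|x_0|-C\ell\norm{\x}_2/r .
\]
Lemma~\ref{lem:split}, applied to the rows of $\mathbf H$, gives $|x_0|\le\sqrt{(\sigma+\delta)\cH}+\cH$. Since $\ell\le\delta\to0$, Young's inequality yields
\[
C\ell|x_0|\le c\cH+C'\ell^2(\sigma+\delta)=c\cH+C'\ell\delta^2 .
\]
This proves \eqref{eq:near}.

\paragraph{Step 4: conclusion.}
By Lemma~\ref{lem:dev}(i),
\[
\sup_{\norm{\x}_2\le r}|\cD(\x)-\E\cD(\x)|=O_P\big(r\sqrt{K/n}\big)=O_P\big(\ell K/\sqrt n\big)=o_P(\ell).
\]
The coefficient vector corresponding to $\x$ is $\Ut^\top\mathbf Y(\bm e_0+\x)/n$. By \eqref{eq:event}, it is $2$-Lipschitz in $\x$ for the Euclidean norm. For any $\bm w\in[0,\bar\lambda]^m$, the penalty therefore varies over the ball $\norm{\x}_2\le r$ by at most
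\[
4r\bar\lambda\sqrt{K+1}\le6\bar\lambda K\ell/M\le6\ell/M .
\]

Fix $M\ge8/c_*$ and $\epsilon=\min(1,c_*/C_*)$. By \eqref{eq:decoy} and \eqref{eq:near}, at every $\x$ with $\norm{\x}_2\le\epsilon r$, the objective \eqref{eq:obj} exceeds its value at $\x^\circ$ by at least
\[
\{3c_*-8/M-C_*\epsilon-o_P(1)\}\,\ell\ge\{c_*-o_P(1)\}\,\ell .
\]
The remainder does not depend on $\bm w$ or $\x$. So, with probability tending to one, every minimizer $\widehat{\x}$ has $\norm{\widehat{\x}}_2>\epsilon r$. Finally,
\[
\Err(\hth)^{1/2}\ge n^{-1/2}\big(\norm{\mathbf Y\widehat{\x}}_2-\norm{\mathbf Y\bm e_0-\bm h_0}_2\big)\ge\epsilon r/2-2\delta\ge\epsilon r/4,
\]
because $\delta/r=\gamma\to0$. Since $r^2\asymp\mathcal L$, this proves (b).\qed

\section{Proofs of the upper bounds}

Throughout this section we condition on $\mathbf W$ and write $\cH(\x)=\ave\rho_\sigma(\widetilde{\bm u}_{ij}^\top\x)$.

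\begin{lemma}[Weighted rank lasso]\label{lem:weighted}
Let Assumptions~\ref{ass:U} and~\ref{ass:e} hold, and let $\lambda_0\ge C_0\sqrt{\log m/n}$. Fix a number $d\ge|A|$ with $0<d\lambda_0\le c_0$, and put
\[
B=\sigma d\lambda_0^2+b^2/(\sigma+b).
\]
With probability at least $1-2e^{-cn\lambda_0^2}$, the following holds simultaneously for all $S\supseteq A$ with $|S|\le d$, all $\mu\ge\lambda_0$, and all nonnegative weights with $w_j\le\lambda_0$ on $A$ and $w_k\ge\mu$ off $S$. If $\bar{\bm\theta}+\x$ minimizes \eqref{eq:obj}, then
\[
\cH(\x)\le CB,\qquad\norm{\x}_2^2\le C\big(\sigma B+dB^2+B^2/\mu\big).
\]
\end{lemma}

\begin{proof}
Let $\bm v=\bm y^*-\Ut\bar{\bm\theta}$, and let $\cD(\x)$ be the change in rank loss from $\bar{\bm\theta}$ to $\bar{\bm\theta}+\x$. Since $\ave v_{ij}^2\le4b^2$,
\[
\ave\rho_\sigma(v_{ij})\le\min(4b^2/\sigma,\,2b)\le8B .
\]
Lemma~\ref{lem:curv} and the inequality $\rho_\sigma(t-v)\ge\rho_\sigma(t)/4-\rho_\sigma(v)$ give
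\[
\E\cD(\x)=\ave\{\phi_0(v_{ij}-\widetilde{\bm u}_{ij}^\top\x)-\phi_0(v_{ij})\}\ge2c'\cH(\x)-CB
\]
for a constant $c'>0$. Fix a radius $r_1$, to be chosen below. By Lemma~\ref{lem:dev}(ii), with $C_0=68$, the bound $|\cD-\E\cD|\le\lambda_0r_1/2$ holds on $\{\norm{\x}_1\le r_1\}$ with the stated probability. The penalty changes by at least $\mu\norm{\x_{S^c}}_1-\lambda_0\norm{\x_S}_1$.

Consider any $\x$ in this ball at which the objective is no larger than at $\x=\bm 0$. Then
\[
2c'\cH+\mu\norm{\x_{S^c}}_1+\lambda_0\norm{\x_S}_1\le CB+\lambda_0r_1/2+2\lambda_0\norm{\x_S}_1 .
\]
If $c_0$ is small, Lemma~\ref{lem:split} and Young's inequality give
\[
2\lambda_0\norm{\x_S}_1\le2\lambda_0\sqrt{d\sigma\cH}+2C_Ud\lambda_0\cH\le c'\cH+CB .
\]
Thus, for a constant $C'$ that does not depend on $r_1$,
\begin{equation}\label{eq:basic}
c'\cH+\mu\norm{\x_{S^c}}_1+\lambda_0\norm{\x_S}_1\le C'B+\lambda_0r_1/2 .
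\end{equation}

Choose $r_1=4C'B/\lambda_0$. Then \eqref{eq:basic} forces $\norm{\x}_1\le3r_1/4$. If a minimizer lay outside the ball, convexity would give such a point $\x$ with $\norm{\x}_1=r_1$, which is impossible. Every minimizer therefore satisfies \eqref{eq:basic}, so $\cH\le CB$ and $\norm{\x_{S^c}}_1\le CB/\mu$.

Using Lemma~\ref{lem:split} once more,
\[
\norm{\x}_2^2=\x^\top\x'+\x^\top\x''\le\norm{\x}_2\big(\sqrt{\sigma\cH}+C_U\sqrt d\,\cH\big)+C_U\cH\norm{\x_{S^c}}_1 .
\]
Young's inequality gives the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Apply Lemma~\ref{lem:weighted} with $S=A$, $d=|A|$ and $\mu=\lambda_0$. Since $d\le c_0/\lambda_0$,
\[
\norm{\x}_2^2\le C\Big(\sigma B+\frac{B^2}{\lambda_0}\Big)\le C\Big\{\sigma^2d\lambda_0^2+b^2+\sigma^2d^2\lambda_0^3+\frac{b^4}{\lambda_0(\sigma+b)^2}\Big\}.
\]
The third term is at most $c_0$ times the first. The result follows from
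\begin{equation}\label{eq:tri}
\Err(\bar{\bm\theta}+\x)\le2\norm{\x}_2^2+2b^2 .\qedhere
\end{equation}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:second}]
Take $c_1\le1$, so that $\eta\le1$. Lemmas~\ref{lem:weighted} and~\ref{lem:split}, applied to the pilot, give
\[
\hth^{(0)}-\bar{\bm\theta}=\x'+\x'',\qquad\norm{\x'}_2\le C\eta,\qquad\norm{\x''}_\infty\le C\eta^2 .
\]
Thus the pilot is accurate in every coordinate, even when its Euclidean error is large. For large $C_1$, we get $|\widehat\theta_j^{(0)}|>a_2\lambda$ and hence $w_j=0$ on $A$. We also get $\norm{\x''}_\infty\le\lambda/4$.

Let $S=A\cup\{k:|\widehat\theta^{(0)}_k|>\lambda/2\}$. Every $k\in S\setminus A$ has $|x_k'|>\lambda/4$, so
\[
|S|\le d:=|A|+C\eta^2/\lambda^2 .
\]
Off $S$ we have $w_k\ge\mu:=a_1\lambda\ge\lambda_0$. For small $c_1$ and large $C_1$, the hypotheses give
\[
d\lambda_0\le\sqrt{c_1}+C/C_1^2\le c_0,\qquad d\eta^2\le c_1+C/C_1^2\le2,\qquad d\lambda_0^2\le2\eta^2 .
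\]
The number $d$ is not random, and Lemma~\ref{lem:weighted} is uniform in $S$ and the weights. It therefore applies to the second stage, with $B\le3\eta^2$. Each of $B$, $dB^2$ and $B^2/\mu$ is $O(\eta^2)$. Now use \eqref{eq:tri} and a union bound over the two events.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:jitter}]
The proof of Theorem~\ref{thm:upper} uses the errors only through their independence and the relation $\phi_0\asymp\rho_\sigma$. For the jittered errors, Lemma~\ref{lem:curv} gives $\phi_\tau\asymp\rho_{\sigma+\tau}$ with constants uniform in $\tau$. Hence Theorem~\ref{thm:upper} holds for $\hth_\tau$ with $\sigma+\tau$ in place of $\sigma$. Since $|\mathcal T|=O(\log n)$, a union bound gives, with probability tending to one,
\[
\Err(\hth_\tau)\le C\Big\{\eta^2+c_2\tau^2\lambda_0+\frac{\eta^4}{\tau^2\lambda_0}\Big\}\qquad\text{for all }\tau\in\mathcal T,
\]
where $C$ does not depend on $c_2\le\min(c_0,1)$. Take $c_2$ small and $M'\ge1$ large. Then
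\[
\Err(\hth_\tau)\le\tau^2\lambda_0/4\qquad\text{whenever }\tau\ge M'\eta/\sqrt{\lambda_0}.
\]

Let $\tau^*$ be the smallest power of two with $\tau^*\ge M'\eta/\sqrt{\lambda_0}$. Since $1/n\le\tau^*\le2M'n^{3/4}$, it lies in $\mathcal T$ for large $n$. For $\tau'\in\mathcal T$ with $\tau'\ge\tau^*$, the triangle inequality gives $\norm{\hth_{\tau^*}-\hth_{\tau'}}_2\le\tau'\sqrt{\lambda_0}$. Hence $\widehat\tau\le\tau^*$. By the definition of $\widehat\tau$,
\[
\Err(\hth_{\widehat\tau})^{1/2}\le\norm{\hth_{\widehat\tau}-\hth_{\tau^*}}_2+\Err(\hth_{\tau^*})^{1/2}\le\tfrac32\tau^*\sqrt{\lambda_0}\le3M'\eta .\qedhere
\]
\end{proof}

\end{document}
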